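\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bJ}{\boldsymbol{J}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bGam}{\boldsymbol{\Gamma}}
\newcommand{\sR}{\mathcal{R}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sI}{\mathcal{I}}
\newcommand{\sJ}{\mathcal{J}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\XX}{\mathbb{X}}
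\newcommand{\LL}{\mathbb{L}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cp}{\operatorname{cap}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{On the Capacity of Continuous-Aperture MIMO Channels Under Interference Constraints: Scalar Waves in Random Media at High SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian MIMO channel with no limit on the number of antennas is studied under total transmit and multiple interference power constraints (TPC and IPCs). The transmitter, the receiver and the primary users occupy disjoint smooth three-dimensional regions of any shape. They are coupled by a scalar wave of wavenumber $k$ in a lossy medium with weak multi-scale random scattering. The capacity is determined up to an additive mean error $o(k^2\log P_T+\log^3P_T)$ as the transmit power $P_T$ grows with $\log^4k=o(\log P_T)$, for interference limits between a fixed negative power of $P_T$ and $P_T$. This holds under periodic boundary conditions and, when the absorption rate is of the order of $\log P_T$, also in open space. The leading term is the difference of two constrained minima of one explicit convex functional, which does not depend on the scattering strength. The same functional gives the broadcast capacity region. Two consequences follow in the periodic case with fixed interference limits. For electrically large regions and low absorption, the pre-log is set by a difference of two minimal surface areas. At fixed frequency and absorption, the null-space test for unbounded capacity is replaced by a topological one.
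\end{abstract}

\section{Introduction}

A multi-antenna transmitter (Tx) can share spectrum with primary users by steering its signal away from them. Loyka \cite{Loyka-20}\cite{Loyka-20b} analyzed this for the Gaussian MIMO channel under a total power constraint (TPC) and interference power constraints (IPCs). He showed that the capacity is unbounded in the Tx power exactly when some direction is invisible to all primary users but visible to the intended receiver (Rx). This leads to a rank condition for spectrum sharing, and it favors massive arrays.

That analysis takes the channel matrices as given. The antennas of a physical array lie in a bounded region, however, and their number cannot be increased with unlimited benefit. Moreover, one often has to protect a whole zone rather than a few known antennas, see \cite{Gastpar}. A wave that vanishes in a zone vanishes in every connected source-free region containing it. The null-space test then gives the same answer for all arrays and says nothing about how much can be transmitted. Hence the question studied here: what is the spectrum-sharing capacity of the best array that fits in a given region?

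Without IPCs, such limits have been studied for a long time \cite{Miller}\cite{Wallace}\cite{Loyka-Mosig}. The number of spatial modes is bounded by the size of a cut in wavelengths \cite{FMM}\cite{Franceschetti}, and free-space mode counts are available for large apertures, see e.g. \cite{Gustafsson}. Kuang, Miller and Miller \cite{Kuang} bounded all mode gains and the capacity by those of an enclosing sphere and shell. For analytic functions in the plane, the decay of the corresponding approximation numbers is governed by a condenser capacity \cite{Widom}. These works do not give matching capacity bounds for general shapes in a scattering medium. Upper bounds on mode gains also do not settle the problem under IPCs: a tight converse needs a \emph{lower} bound on the coupling to the primary users, including its exponentially weak modes.

In this paper, we obtain matching bounds at high SNR for scalar waves in a weakly scattering, multi-scale random medium. The boundary conditions are periodic; open space is also covered when the absorption rate is of the order of the log-SNR. Up to an explicit additive error, the capacity is the increase of a minimum energy caused by adding the Rx to the protected zones (Theorem \ref{thm.C}). One formula covers all disjoint smooth shapes, a different IPC level in each zone, absorption, and wavenumbers from fixed to much larger than the log-SNR. It extends to the broadcast capacity region (Theorem \ref{thm.BC}). In two limiting regimes of the periodic model, the rank and null-space conditions of \cite{Loyka-20} turn into conditions on areas and on connectivity.

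The proof draws on several known ideas. The reduction to determinants uses the whitening filter of \cite{Loyka-20}. Exponential weights are used as in \cite{Combes}. Phase-space formulas for log-determinants, combined with subharmonicity and random perturbations, appear in \cite{Hager}. Our energy density is a continuous analogue of the Ronkin function of dimer models \cite{KOS}, and a related planar functional describes complex eikonals \cite{Talenti}. Lemma \ref{lem.minor} adapts the stable-polynomial method of Gurvits \cite{Gurvits} and of Anari and Oveis Gharan \cite{AOG}.

\textit{Notations}: bold capitals are matrices or operators. $\bX^+$, $s_n(\bX)$, $\|\bX\|$ and $\|\bX\|_2$ are the adjoint, singular values, operator norm and Hilbert--Schmidt (HS) norm of $\bX$. $\bX[\sR,\sC]$ is the submatrix with rows $\sR$ and columns $\sC$; an empty determinant equals 1. $1_\Omega$ is the indicator of $\Omega$, $(x)_+=\max(x,0)$, and logarithms are natural.

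\section{Channel Model}

Let $\XX$ be either the periodic box $(\RR/\ell\mathbb{Z})^3$, with $\ell$ a positive integer, or $\RR^3$. A source $f$ creates the field $\bG f$, where
\begin{align}
\bG=\bP^{-1},\quad \bP=\Delta+k_0^2+q,\quad k_0=k+\ii\kappa .
\end{align}
Here $k\ge1$ is the wavenumber, $\kappa>0$ is the absorption rate, and $q(x)$ describes the scatterers. They are present at all scales:
\begin{align}
\label{eq.q}
q=k\sum_{\nu\ge0}\epsilon_\nu\sum_{Q\in\mathcal{Q}_\nu}\omega_Q1_Q,\quad \epsilon_\nu=\epsilon2^{-\gamma\nu},
\end{align}
where $\mathcal{Q}_\nu$ is the set of dyadic cubes of side $2^{-\nu}$, and the $\omega_Q$ are independent and uniform on the complex unit disc. The constants $\epsilon,\gamma>0$ are fixed, and $\epsilon$ can be arbitrarily small. All orders of scattering are included in $\bG$.

The Tx occupies a region $T$, the Rx a region $V$, and the primary users the zones $U_1,\dots,U_K$, whose union is $U$. The regions are fixed and pairwise disjoint, and each is the closure of a non-empty bounded open set with smooth boundary. The channels are
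\begin{align}
\bH_1=1_V\bG1_T,\quad \bH_{2j}=1_{U_j}\bG1_T,
\end{align}
and $\bW_1=\bH_1^+\bH_1$, $\bW_{2j}=\bH_{2j}^+\bH_{2j}$. The Rx observes $\bH_1f$ in complex white Gaussian noise of unit variance. The medium is static and known at both ends. A pair of arrays is a pair of finite-dimensional subspaces of $L^2(T)$ and $L^2(V)$, and each such pair gives a channel of the type studied in \cite{Loyka-20}. The supremum of their capacities is
\begin{align}
C=\sup_{\bR\ge0}\ &\log\det(\bI+\bH_1\bR\bH_1^+)\\
\mbox{s.t. }&\tr\bR\le P_T,\ \tr(\bW_{2j}\bR)\le P_{Ij}\ \forall j.\notag
\end{align}
Note that the TPC limits the norm of the source rather than the radiated power. Set
\begin{align}
L&=\tfrac12\log P_T, & L_j&=\tfrac12\log(P_T/P_{Ij}),\notag\\
\Lambda&=k+L, & \delta&=(L^{-1}\log^4\Lambda)^{1/12}.
\end{align}
We fix any constant $A\ge1$ and assume throughout that
\begin{itemize}
\item[(A1)] $L\ge2$ and $P_T^{-A}\le P_{Ij}\le P_T$ for all $j$;
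\item[(A2)] $\sum_\nu\epsilon_\nu\le1/A\le\kappa\le AL$;
\item[(A3)] if $\XX=\RR^3$, then also $\kappa\ge L/A$.
\end{itemize}
We call a medium \emph{admissible} if $\|q\|_\infty\le k/A$, which is always true for \eqref{eq.q}. Then $\im(k_0^2+q)\ge k\kappa$, so that $\bG$ exists and $\|\bG\|\le A$.

All constants below, including those implied by $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on the regions, $\XX$, $A$, $\epsilon$ and $\gamma$. Expectation $\EE$ is over the medium.

\section{Capacity Under the TPC and IPCs}

Define the energy density
\begin{align}
\label{eq.Phi}
\Phi(t)=\frac{(t-\kappa)_+^2}{2\pi}\left(\frac{k^2}{t}+\frac{t+2\kappa}{3}\right),\quad \Phi(0)=0,
\end{align}
and the minimum energy
\begin{align}
\label{eq.E}
E(V)=\inf_w\ &\int_\XX\Phi(|\nabla w|)\,dx\\
\mbox{s.t. }& w\le0\mbox{ on }T,\ \ w\ge L\mbox{ on }V,\notag\\
& w\ge L_j\mbox{ on }U_j\ \forall j,\notag
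\end{align}
where $w$ is real and Lipschitz. In $E(\emptyset)$, the constraint on $V$ is omitted. These problems are convex, since
\begin{align}
\label{eq.dPhi}
\Phi'(t)=\frac{1}{2\pi}\Big(1-\frac{\kappa^2}{t^2}\Big)_+(k^2+t^2)
\end{align}
is non-negative and non-decreasing. Their natural scale is $L\Lambda^2$.

\begin{thm}
\label{thm.C}
Under (A1)--(A3), there are constants $c,\delta_0>0$ such that, whenever $\delta\le\delta_0$, the capacity in the medium \eqref{eq.q} satisfies
\begin{align}
\EE\,\big|C-\big(E(V)-E(\emptyset)\big)\big|\le c\,\delta L\Lambda^2 .
\end{align}
In particular, the error is $o(L\Lambda^2)$ as $P_T\to\infty$ with $\log^4k=o(\log P_T)$.
\end{thm}
\begin{proof}
See Appendix.
\end{proof}

Next, let the Tx send independent messages to receivers in regions $V_1,\dots,V_J$. These regions are of the same type as above and are disjoint from each other and from $T$ and $U$. The capacity region is the closure of the union of the capacity regions of all finite arrays.

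\begin{thm}
\label{thm.BC}
Under the conditions of Theorem \ref{thm.C}, the expected Hausdorff distance between the broadcast capacity region under the TPC and IPCs and the set of all $(r_1,\dots,r_J)\ge0$ with
\begin{align}
\label{eq.poly}
\sum_{i\in\sS}r_i\le E\Big(\bigcup_{i\in\sS}V_i\Big)-E(\emptyset)\quad\forall\sS\subset\{1,\dots,J\}
\end{align}
is at most $c\,\delta L\Lambda^2$.
\end{thm}
\begin{proof}
See Appendix.
\end{proof}

Both theorems rest on the following result. Let $\Omega_i$ be distinct regions chosen from the receivers and the zones, with levels $l_i\in[0,(A+2)L]$. Let $\sE$ be the infimum of $\int\Phi(|\nabla w|)$ subject to $w\le0$ on $T$ and $w\ge l_i$ on each $\Omega_i$, and let
\begin{align}
\label{eq.F}
F(q)=\log\det(\bI+\bH^+\bH),\quad \bH=\sum_ie^{l_i}1_{\Omega_i}\bG1_T .
\end{align}

\begin{prop}
\label{prop.F}
Under (A1)--(A3) and for $\delta\le\delta_0$, every admissible medium satisfies $F(q)\le\sE+O(\delta L\Lambda^2)$. For the medium \eqref{eq.q},
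\begin{align}
\EE|F(q)-\sE|=O(\delta L\Lambda^2).
\end{align}
\end{prop}
\begin{proof}
See Appendix.
\end{proof}

\subsection{General properties}

The following points help to interpret these results.

$\bullet$ One can view $w$ as an attenuation profile in nepers. The quantity $\Phi'(t)/2$ is the number of plane-wave modes per unit area that decay at a rate below $t$. Although this count refers to a homogeneous medium and a flat cut, it applies locally to every geometry once weak scattering is present.

$\bullet$ The scattering parameters $\epsilon,\gamma$ affect only $c$ and $\delta_0$. By Proposition \ref{prop.F}, a typical medium maximizes every determinant \eqref{eq.F} over all admissible media, to leading order. This includes the determinant of the protected zones, which enters the capacity with a negative sign.

$\bullet$ No dual variables appear. The IPC in zone $j$ can be dropped at leading order if its constraint can be dropped from both $E(V)$ and $E(\emptyset)$.

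$\bullet$ The error is additive, and $\delta$ decays slowly. The theorems identify the leading term; they are not accurate numerical bounds at moderate SNR. When $E(V)-E(\emptyset)$ is below the error term, they give only an upper bound on the capacity.

As an example, let $T,V,U_1$ be parallel slabs in the periodic box, in this cyclic order, and let $P_{I1}=1$. Let $d_0<d_1$ be the distances from $T$ to $V$ and to $U_1$ in that direction. By Jensen's inequality, a linear $w$ is optimal in each gap, so that
\begin{align}
E(V)-E(\emptyset)=\ell^2\big(d_0\Phi(L/d_0)-d_1\Phi(L/d_1)\big).
\end{align}
Take $\kappa\asymp L\ll k$. For $L\le\kappa d_1$, the second term vanishes and the link is power-limited. For $L>\kappa d_1$, the expression equals
\begin{align}
\frac{k^2\ell^2\kappa(d_1-d_0)}{2\pi}\Big(2-\frac{\kappa(d_0+d_1)}{L}\Big)+O(L^3),\notag
\end{align}
whose main term saturates as $L/\kappa$ grows: the link becomes interference-limited.

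\section{Limiting Regimes}

In this section, $\XX$ is the periodic box and all $P_{Ij}>0$ are fixed. For $p=1,3$, let
\begin{align}
\cp_p(\Omega)=\inf\Big\{\int|\nabla w|^p:\ w|_T\le0,\ w|_\Omega\ge1\Big\}.\notag
\end{align}
By the coarea formula, $\cp_1(\Omega)$ is the least area of a surface separating $\Omega$ from $T$, while $\cp_3$ is the conformal capacity. We begin with regions that are large compared to the wavelength $\lambda=2\pi/k$.

\begin{cor}
\label{cor.area}
Let $k,P_T\to\infty$ with $\kappa+\log^4k=o(L)$ and $L=o(k)$. Then, in the mean,
\begin{align}
\frac{\lambda^2\,C}{\pi\log P_T}\to\cp_1(U\cup V)-\cp_1(U).
\end{align}
\end{cor}
\begin{proof}
See Appendix.
\end{proof}

The limit is positive whenever $\cp_1(V)>\cp_1(U)$. This is the geometric counterpart of the rank condition in \cite[Cor.~1]{Loyka-20}, with one antenna per area $\lambda^2/\pi$ of the minimal cut.

Next, fix the frequency. If $K\ge1$ and $\XX\setminus T$ is connected, unique continuation shows that the null space of $\sum_j\bW_{2j}$ lies in that of $\bW_1$. By \cite[Prop.~1]{Loyka-20}, the capacity of every finite array is then bounded in $P_T$. The supremum over arrays obeys a different criterion.

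\begin{cor}
\label{cor.top}
Let $k,\kappa$ be fixed and $P_T\to\infty$. If every path from $T$ to $V$ meets $U$, then $C$ is bounded. Otherwise, in the mean,
\begin{align}
\frac{C}{\log^3P_T}\to\frac{\cp_3(U\cup V)-\cp_3(U)}{48\pi}>0 .
\end{align}
\end{cor}
\begin{proof}
See Appendix.
\end{proof}

\section{Appendix}

\subsection{Preliminaries}

We work in the periodic box until the last step of the proof of Proposition \ref{prop.F}. We take $\delta_0$ small, so that $L$ is large and $\delta L$ exceeds any required multiple of $\log\Lambda$. Define
\begin{align}
\bX_w=e^w\bX e^{-w},\quad D(\bX)=\sum_n\big(\log s_n^2(\bX)\big)_+ .
\end{align}
Then $D(\bX)\le\log\det(\bI+\bX^+\bX)$. Also, any square matrix obtained from $\bX$ by multiplying on both sides by contractions has determinant at most $e^{D(\bX)/2}$ in modulus.

We first compute $D$ for the weighted Green operator $\bG_w$, which gives the upper bound. For the lower bound, we show that some weak scatterers attain the bound given by the best lattice weight, and that this weight can be taken smooth.

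Let $\sE^-$ be the energy $\sE$ with each region, including $T$, replaced by the set of its points at distance at least $3\delta$ from its boundary. Let $\sE^+$ be the energy with each region replaced by its $3\delta$-neighborhood and each $l_i$ raised by $\delta L$.

\begin{lemma}
\label{lem.stab}
$\sE^-\le\sE\le\sE^+\le\sE^-+O(\delta L\Lambda^2)$, and $\sE=O(L\Lambda^2)$. In particular, changing the levels by at most $\delta L$ changes $\sE$ by $O(\delta L\Lambda^2)$.
\end{lemma}
\begin{proof}
Fix a smooth $\phi$ equal to 0 near $T$ and to 1 near the other regions. Testing with $(A+2)L\phi$ gives $\sE=O(L\Lambda^2)$.

By \eqref{eq.Phi} and $\kappa\le AL$, we have $k^2t+t^3\lesssim\Phi(t)+L\Lambda^2$. Hence \eqref{eq.dPhi} gives, for $0\le u\le1$,
\begin{align}
\label{eq.dil}
\Phi(t+u(t+L))-\Phi(t)\lesssim u\,(\Phi(t)+L\Lambda^2).
\end{align}
Take a smooth vector field that points inward on the boundaries of all regions. Its flow over a time $O(\delta)$ is a diffeomorphism $\psi$ with Jacobian matrix $\bI+O(\delta)$ that maps each enlarged region into the corresponding reduced one. If $w$ is feasible for $\sE^-$, then $w\circ\psi+\delta L\phi$ is feasible for $\sE^+$. Its energy is bounded using \eqref{eq.dil}.
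\end{proof}

Convolving a function with values in $[0,(A+3)L]$ with a standard mollifier of radius $\delta$ gives a smooth $w$ with
\begin{align}
\label{eq.reg}
|\nabla w|\le b,\quad \|\nabla^2w\|\le b,\quad b=c_1L/\delta^2,
\end{align}
for a constant $c_1\ge A$. We call any smooth real $w$ satisfying \eqref{eq.reg} \emph{regular}. Put
\begin{align}
\mu=10(k+b),\quad \bJ=(\mu^2-\Delta)^{-1},\quad \sigma=\mu^2+k_0^2+q .\notag
\end{align}
Then $\Lambda\le\mu\lesssim\Lambda^{7/6}$ and $|\sigma|\asymp\mu^2$.

For regular $w$, the operator $\Delta_w=(\nabla-\nabla w)^2$ satisfies $\|(\Delta_w-\Delta)\bJ\|\le1/2$. Thus $\bJ_w=\bJ(\bI-(\Delta_w-\Delta)\bJ)^{-1}$ maps $L^2$ to the Sobolev space $H^2$ with norm $O(1)$, and
\begin{align}
\label{eq.J}
\|\bJ_w\|\lesssim\mu^{-2},\quad\|\nabla\bJ_w\|\lesssim\mu^{-1},\quad\|\bJ_w\|_2^2\lesssim\mu^{-1}.
\end{align}
Since $u=\bJ_w(\sigma u-\bP_wu)$, it follows that
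\begin{align}
\label{eq.apr}
\|\nabla u\|&\lesssim\mu\|u\|+\|\bP_wu\|,\notag\\
\|u\|_{H^2}&\lesssim\mu^2\|u\|+\|\bP_wu\|.
\end{align}
The embedding $H^2\subset L^2$ is HS in three dimensions. Applying \eqref{eq.apr} to the range of $\bG_w(\bI+\bG_w^+\bG_w)^{-1/2}$ therefore gives
\begin{align}
\label{eq.tail}
\sum_n\min(s_n^2(\bG_w),1)\lesssim\mu^4 .
\end{align}
Here and below, $\bX_w^+$ means $(\bX_w)^+$.

\subsection{The weighted Green operator}

\begin{lemma}
\label{lem.gauge}
Fix $a\ge1$. For admissible $q$, regular $w$ and $\mu^{-a}\le\tau\le\mu^{-1}$,
\begin{align}
D(\tau\bG_w)=\int\Phi(|\nabla w|)\,dx+O(\sqrt b\,\mu^2\log^2\mu),
\end{align}
where the implied constant may depend on $a$. The error is $O(\delta L\Lambda^2)$.
\end{lemma}
\begin{proof}
The last claim follows from $\sqrt b\,\mu^2\lesssim\delta^{-5}\sqrt L\Lambda^2$ and $\log^2\Lambda=\delta^6\sqrt L$.

\emph{Step 1: an invariant determinant.} Let $\bY=\bJ\sigma$ and $\bM=\bI-\bY=-\bJ\bP$, so that $\bM_w^{-1}=\bI-\bG_w\sigma$. Since $|\sigma|\asymp\mu^2$, the quantity $D(\tau\bG_w)$ lies between the values of $D(\theta\bM_w^{-1})$ for two numbers $\theta\asymp\tau\mu^{-2}$. It suffices to treat the latter.

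Let $s_n$ list all singular values of $\bM_w$; they are bounded by \eqref{eq.J}. The regularized determinant \cite{Simon} satisfies
\begin{align}
\log|{\det}_2\bM_w|^2=\sum_n(\log s_n^2-s_n^2+1)+\|\bY_w\|_2^2 .\notag
\end{align}
For trace-class $\bY$, this follows from $\det_2\bM=e^{\tr\bY}\det\bM$, and it extends to HS operators by continuity. The left-hand side is invariant under similarity, so it does not depend on $w$. Put
\begin{align}
f(s)&=2\log\max(s,\theta)-s^2+1,\notag\\
\Psi(w)&=\sum_nf(s_n)+\|\bY_w\|_2^2 .\notag
\end{align}
Then $D(\theta\bM_w^{-1})=\Psi(w)-\log|\det_2\bM|^2$. This vanishes for $w=0$, since $\theta\|\bM^{-1}\|\lesssim\tau$. Hence
\begin{align}
\label{eq.Psi}
D(\theta\bM_w^{-1})=\Psi(w)-\Psi(0).
\end{align}

\emph{Step 2: freezing the gradient.} For $\alpha\in\XX$, let $p=\nabla w(\alpha)$, $\Delta_\alpha=(\nabla-p)^2$ and $\zeta=\xi+\ii p$. Let $\bY_\alpha$ be the Fourier multiplier on $\RR^3$ with symbol $y$, where
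\begin{align}
y=\frac{\mu^2+k_0^2}{\mu^2+\zeta\cdot\zeta},\quad m=1-y=\frac{\zeta\cdot\zeta-k_0^2}{\zeta\cdot\zeta+\mu^2}.
\end{align}
Note that $|\mu^2+\zeta\cdot\zeta|\asymp\mu^2+|\xi|^2$.

Let $r=b^{-1/2}$ and $\chi_\alpha(x)=r^{-3/2}\chi((x-\alpha)/r)$, where $\chi$ is real, smooth, supported in the unit ball and of unit $L^2$ norm. We regard $\chi_\alpha$ as an operator from $L^2(\XX)$ to $L^2(\RR^3)$. Then $\int\chi_\alpha^2(x)\,d\alpha=1$. Define
\begin{align}
\bX_\alpha=\chi_\alpha\bY_w-\bY_\alpha\chi_\alpha,\quad \bX_\alpha'=\chi_\alpha\bY_w^+-\bY_\alpha^+\chi_\alpha .\notag
\end{align}
With $\eta=\sqrt b/\mu$, we claim that both operators satisfy
\begin{align}
\label{eq.X}
\int\|\bX_\alpha\|_2^2\,d\alpha\lesssim\eta^2\mu^3,\quad
\|\hat g\bX_\alpha\|_2^2\lesssim\eta^2\!\int|g|^2d\xi,
\end{align}
where $\hat g$ is the Fourier multiplier with any bounded symbol $g$.

Indeed, $\bX_\alpha=(\mu^2-\Delta_\alpha)^{-1}\bE_\alpha$, where
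\begin{align}
\bE_\alpha=(\chi_\alpha\Delta_w-\Delta_\alpha\chi_\alpha)\bY_w+\chi_\alpha q .\notag
\end{align}
On the support of $\chi_\alpha$, we have $|\nabla w-p|\le\sqrt b$. So the operator in parentheses has first-order coefficients $O(r^{-3/2}b^{1/2})$ and a zeroth-order coefficient $O(r^{-3/2}b^{3/2})$. By \eqref{eq.J}, $\|\bE_\alpha\|\lesssim r^{-3/2}\sqrt b\,\mu$. All functions in the range of $\bE_\alpha$ are supported in one ball of radius $r$. Therefore
\begin{align}
\|\hat g\bX_\alpha\|_2^2\lesssim r^3\|\bE_\alpha\|^2\int\frac{|g|^2\,d\xi}{(\mu^2+|\xi|^2)^2},\notag
\end{align}
which gives both parts of \eqref{eq.X}, the first with $g=1$.

For $\bX_\alpha'$, write $\bY_w^+=(\mu^2+\bar k_0^2)\bJ_{-w}+\bar q\bJ_{-w}$. The first term is treated as above. The second contributes $\chi_\alpha\bar q\bJ_{-w}$, which obeys \eqref{eq.X} because $\|\bar q\bJ_{-w}\|_2^2\lesssim\mu$ and $\|\bar q\bJ_{-w}\|\lesssim\mu^{-1}$.

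\emph{Step 3: matching singular values with the symbol.} Choose orthonormal bases with $\bM_wv_n=s_nu_n$ and $\bM_w^+u_n=s_nv_n$. Let $\mathcal{F}$ be the unitary Fourier transform, $a_n=\mathcal{F}\chi_\alpha v_n$ and $a_n'=\mathcal{F}\chi_\alpha u_n$. Then
\begin{align}
s_na_n'-ma_n=-\mathcal{F}\bX_\alpha v_n,\quad s_na_n-\bar ma_n'=-\mathcal{F}\bX_\alpha'u_n .\notag
\end{align}
The matrix of this system is Hermitian with eigenvalues $s_n\pm z$, where $z=|m|$. Hence
\begin{align}
\label{eq.cpl}
&(s_n-z)^2(|a_n|^2+|a_n'|^2)\notag\\
&\qquad\le|\mathcal{F}\bX_\alpha v_n|^2+|\mathcal{F}\bX_\alpha'u_n|^2 .
\end{align}
Let $\varpi$ be the measure on triples $(n,\alpha,\xi)$ with density $(|a_n|^2+|a_n'|^2)/2$. By Parseval's identity, its marginals are the counting measure in $n$ and $(2\pi)^{-3}d\alpha\,d\xi$.

Put $g^2=1_{\{z<1/2\}}/(\theta+z)$. If $z\le u\le1/2$, then $|\xi|\lesssim\mu$, and $|\xi|^2$ lies in an interval of length $O(u\mu^2)$. So, for each $\alpha$,
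\begin{align}
\label{eq.vol}
\mathrm{vol}\{\xi:z\le u\}\lesssim u\mu^3 .
\end{align}
Together with $|1-z|\le|y|$, \eqref{eq.X} and \eqref{eq.cpl}, this gives
\begin{align}
\label{eq.mom}
&\int(1-z)^2d\varpi\lesssim\mu^3,\quad \int(s_n-z)^2d\varpi\lesssim\eta^2\mu^3,\notag\\
&\int g^2d\varpi\lesssim\mu^3\log\mu,\notag\\
&\int g^2(s_n-z)^2d\varpi\lesssim\eta^2\mu^3\log\mu .
\end{align}
For bounded $s,z\ge0$, we also have
\begin{align}
\frac{|f(s)-f(z)|}{\log\mu}\lesssim(s-z)^2+|s-z|\big(|1-z|+g^2\big).\notag
\end{align}
If $|s-z|\ge(\theta+z)/4$, this follows from $|f|\lesssim\log\mu$. Otherwise, it follows from $|f'(u)|\lesssim|1-u|/(\theta+u)$. Integrating against $\varpi$ and using \eqref{eq.mom} with the Cauchy--Schwarz inequality, we obtain
\begin{align}
\sum_nf(s_n)=\iint f(z)\frac{d\xi\,d\alpha}{(2\pi)^3}+O(\eta\mu^3\log^2\mu).\notag
\end{align}
Similarly, $\|\bY_w\|_2^2=\int\|\chi_\alpha\bY_w\|_2^2\,d\alpha$ differs from $(2\pi)^{-3}\iint|y|^2$ by $O(\eta\mu^3)$. By \eqref{eq.vol}, replacing $\max(z,\theta)$ by $z$ costs $O(\theta\mu^3)$. Since $1-z^2+|y|^2=2\re y$, we arrive at
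\begin{align}
\label{eq.I}
\Psi(w)&=\int I(\nabla w(\alpha))\,d\alpha+O(\sqrt b\,\mu^2\log^2\mu),\\
I(p)&=(2\pi)^{-3}\int(\log|m|^2+2\re y)\,d\xi .\notag
\end{align}

\emph{Step 4: the symbol integral.} The integral $I(p)$ converges absolutely. Write $\xi=(\xi',\xi_3)$ with the third axis along $p$, put $t=|p|$, and integrate over $\xi_3$ first. The integral of $y$ does not depend on $t$, by a contour shift. Further, $m=(\zeta_3^2-z_0^2)/(\zeta_3^2+z_1^2)$, where $z_0^2=k_0^2-|\xi'|^2$ and $z_1=(\mu^2+|\xi'|^2)^{1/2}>t$. The elementary principal-value identity
\begin{align}
\int_\RR\log\Big|\frac{x-u}{x-v}\Big|\,dx=\pi(|\im u|-|\im v|)\notag
\end{align}
gives $\int\log|m|\,d\xi_3=2\pi(\max(t,|\im z_0|)-z_1)$. Thus
\begin{align}
I(p)-I(0)=\frac{1}{2\pi^2}\int_0^t\mathrm{area}\{\xi':|\im z_0|<u\}\,du .\notag
\end{align}
The quantity $|\im z_0|$ increases with $|\xi'|$, starting from $\kappa$. It equals $u$ when $|\re z_0|=k\kappa/u$, i.e. when $|\xi'|^2=(1-\kappa^2/u^2)(k^2+u^2)$. By \eqref{eq.dPhi}, $I(p)-I(0)=\Phi(t)$. Applying \eqref{eq.I} to $w$ and to 0 in \eqref{eq.Psi} completes the proof.
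\end{proof}

\subsection{Sampling the homogeneous medium}

Let $\bG^0$ be the Green operator for $q=0$, with kernel $g_0(x-y)$. Let $h$ be the power of 2 in $(\Lambda^{-2}/2,\Lambda^{-2}]$. The lattice $\LL=h\mathbb{Z}^3/\ell\mathbb{Z}^3$ has $N\asymp\Lambda^6$ points. Let $\bGam$ be the matrix on $\LL$ with zero diagonal and off-diagonal entries $g_0(x-y)$.

For $x\in\LL$, let $B_x$ be the ball of radius $h/4$ about $x$, and let $e_x$ be its indicator, normalized in $L^2$. If $(\Delta+k_0^2)u=0$ near $B_x$, the mean value property gives
\begin{align}
\label{eq.mv}
\langle e_x,u\rangle=\beta u(x),\quad|\beta|^2\asymp h^3,
\end{align}
where $\beta$ depends only on $h$ and $k_0$.

\begin{lemma}
\label{lem.samp}
There is a constant $c_2\ge1$ such that $D(\tau\bG_w^0/c_2)\le D(\tau\bGam_w)$ for all regular $w$ and $0<\tau\le1$.
\end{lemma}
\begin{proof}
Let $\bS u=(\langle e_x,u\rangle)_{x\in\LL}$. By \eqref{eq.mv}, $\bS\bG^0\bS^+=\beta^2\bGam+d\bI$ with $|d|\le A$. Conjugation gives
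\begin{align}
\bS_w\bG_w^0\bS_{-w}^+=\beta^2\bGam_w+d\bI .\notag
\end{align}
Since $hb$ is small, $\|\bS_{\pm w}\|\le2$, and the Poincar\'e inequality on the lattice cells gives $\|u\|\lesssim\|\bS_{\pm w}u\|+h\|\nabla u\|$. Since $h\mu$ is small, \eqref{eq.apr} then gives
\begin{align}
\|u\|\lesssim\|\bS_wu\|+\|\bP_wu\|,\quad\|u\|\lesssim\|\bS_{-w}u\|+\|\bP_w^+u\|.\notag
\end{align}
Apply the first inequality to the range of $\bG_w^0$ and the second to the range of $(\bS_w\bG_w^0)^+$. By the min-max principle,
\begin{align}
s_n(\bG_w^0)\lesssim s_n(\bS_w\bG_w^0)+1\lesssim\max(s_n(\bGam_w),1),\notag
\end{align}
which implies the claim.
\end{proof}

\subsection{An inequality for minors}

In the next lemma, an index that appears both as a row and as a column carries no weight. Such indices will become scatterers.

\begin{lemma}
\label{lem.minor}
Let $\bX$ be an $N\times N$ matrix, and let $w^-\le w^+$ be real vectors. There are index sets $\sR,\sC$ of equal size such that
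\begin{align}
&\min_{w^-\le w\le w^+}\det(\bI+N^{-3}\bX_w^+\bX_w)\notag\\
&\quad\le e^2|\det\bX[\sR,\sC]|^2\prod_{x\in\sR\setminus\sC}e^{2w_x^-}\prod_{x\in\sC\setminus\sR}e^{-2w_x^+}.
\end{align}
\end{lemma}
\begin{proof}
A polynomial is \emph{stable} if it has no zero with all variables in the open upper half-plane. We use the following standard facts, see \cite{AOG}\cite{Branden}. Identifying two variables, applying $1+\lambda\partial_u$ with real $\lambda$, or fixing a variable at a real value turns a stable polynomial into a stable one or into zero. Also, a real stable polynomial
\begin{align}
\label{eq.biv}
p_{00}+p_{10}y+p_{01}z+p_{11}yz
\end{align}
satisfies $p_{00}p_{11}\le p_{10}p_{01}$.

Consider
\begin{align}
p(y,z)&=\det\big(\diag z+N^{-2}\bX^+(\diag y)\bX\big)\notag\\
&=\sum_{|\sR|=|\sC|}\frac{|\det\bX[\sR,\sC]|^2}{N^{2|\sR|}}\prod_{x\in\sR}y_x\prod_{x\notin\sC}z_x .\notag
\end{align}
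It is stable, since the matrix has a positive definite imaginary part when all variables are in the upper half-plane. With $t=1/N$ and $u_x=e^{2w_x}$, the determinant to be minimized equals $p(tu,u)/\prod_xu_x$.

Let $a_x=e^{2w_x^-}$ and $b_x=e^{2w_x^+}$. For a polynomial written in the form \eqref{eq.biv} with respect to $(y_x,z_x)$, define
\begin{align}
\mathcal{T}_xp=p_{00}/b_x+p_{10}+p_{01}+a_xp_{11}.\notag
\end{align}
Up to the factor $1/b_x$, this is obtained by setting $y_x=z_x=u$, applying $1+\lambda\partial_u$ with $\lambda=(b_x^2-a_xb_x)^{1/2}$, and setting $u=b_x-\lambda$. Hence $\mathcal{T}_x$ preserves the class of multi-affine stable polynomials with non-negative coefficients.

We claim that every $p$ in this class, in $n$ pairs of variables, satisfies
\begin{align}
\label{eq.ind}
\min_{a_x\le u_x\le b_x}\frac{p(tu,u)}{\prod_xu_x}\le(1+t)^n\,\mathcal{T}_1\cdots\mathcal{T}_np .
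\end{align}
By induction, choose $u_2,\dots,u_n$ that give this bound for $\mathcal{T}_1p$. Substitute $(y_x,z_x)=(tu_x,u_x)$, $x\ge2$, into $p$. This leaves a stable polynomial \eqref{eq.biv}. Take $u_1$ to be the point of $[a_1,b_1]$ closest to $(p_{00}/(tp_{11}))^{1/2}$, or $u_1=b_1$ if $p_{11}=0$. Then
\begin{align}
\frac{p_{00}}{u_1}+tp_{11}u_1\le\frac{p_{00}}{b_1}+ta_1p_{11}+2\sqrt{tp_{00}p_{11}} .\notag
\end{align}
The last term is at most $2\sqrt{tp_{10}p_{01}}\le p_{10}+tp_{01}$. Adding $tp_{10}+p_{01}$ to both sides gives $p(tu_1,u_1)/u_1\le(1+t)\mathcal{T}_1p$, which proves \eqref{eq.ind}.

Finally, $\mathcal{T}_1\cdots\mathcal{T}_Np$ is the sum of the weighted squared minors in the statement, each multiplied by $N^{-2|\sR|}$. It remains to use $(1+t)^N\le e$ and $\sum_j\binom Nj^2N^{-2j}\le e$.
\end{proof}

\subsection{Realizing a minor by weak scatterers}

Fix a level $\nu$ with $2^\nu\asymp\Lambda^{21}$, and let $N_\nu=|\mathcal{Q}_\nu|$.

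\begin{lemma}
\label{lem.scat}
There is a constant $a$ with the following property. Let $\sR,\sC\subset\LL$ have equal size, and put $\sI=\sR\setminus\sC$, $\sJ=\sC\setminus\sR$, $\sS=\sR\cap\sC$. There is a medium $q^*$, constant on the cubes of $\mathcal{Q}_\nu$, with $\|q^*\|_\infty\le k\epsilon_\nu N_\nu^{-2}$ and
\begin{align}
\Lambda^{-a|\sS|}|\det\bGam[\sR,\sC]|\le2|\det\bQ(q^*)|+e^{-\Lambda^8}.
\end{align}
Here $\bQ(q)$ is the matrix with entries $\beta^{-2}\langle e_x,\bG e_y\rangle$, $x\in\sI$, $y\in\sJ$.
\end{lemma}
\begin{proof}
\emph{Step 1: analytic dependence on positions.} By \eqref{eq.apr}, $\|g_0\|_{L^2}\le\Lambda^{O(1)}$. Away from the origin, $g_0(x)e^{k_0x_4}$ is harmonic in four variables. By the interior estimates for harmonic functions, $g_0$ extends holomorphically to the polydisc of radius $4c_3h$ about each non-zero lattice point and is bounded there by $\Lambda^{O(1)}$. Here $c_3\le1/16$ is a fixed power of 2.

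Let $\bGam(t)$ be obtained from $\bGam$ by moving each $x\in\sS$ to a point $t_x$, keeping the diagonal zero. Then $\det\bGam(t)[\sR,\sC]$ is holomorphic in the polydisc of radius $2c_3h$ about the lattice positions. There it is bounded by $N!\,\Lambda^{O(N)}\le e^{\Lambda^7}$. On the polydisc of half this radius, it differs from its Taylor polynomial of total degree $d=\lceil\Lambda^9\rceil$ by at most $2^{-d}e^{\Lambda^7}$.

\emph{Step 2: step functions that act as points.} Divide $[-c_3h,c_3h]$ into intervals of length $2^{-\nu}$. Since $2^{-\nu}d^2/(c_3h)\le1/2$, Markov's inequality for polynomials shows that a real polynomial of degree at most $d$ is bounded there by twice the largest modulus of its averages over these intervals. By the Hahn--Banach theorem, some step function on these intervals, of $L^1$ norm at most 2, integrates every such polynomial to its value at 0.

Let $\phi_x$ be the product of three such functions, centered at $x$. Then $\int\phi_x=1$, $\|\phi_x\|_{L^1}\le8$ and $\|\phi_x\|_\infty\le8^{\nu+1}$. Write $\langle\cdot\rangle$ for integration against $\prod_{x\in\sS}\phi_x(t_x)\,dt_x$. By Step 1,
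\begin{align}
\label{eq.pt}
&\big|\langle\det\bGam(t)[\sR,\sC]\rangle-\det\bGam[\sR,\sC]\big|\notag\\
&\qquad\le8^N2^{-d}e^{\Lambda^7}\le e^{-\Lambda^8}.
\end{align}

\emph{Step 3: extracting a coefficient.} Let $q_z=\sum_{x\in\sS}z_x\phi_x$ with $|z_x|\le\Lambda^{-a}$, and let $\bZ=\diag z$. For a large enough constant $a$, each $q_z$ obeys the required size bound. The Born series
\begin{align}
\bG=\bG^0-\bG^0q_z\bG^0+\bG^0q_z\bG^0q_z\bG^0-\cdots\notag
\end{align}
then converges. Since $q_z$ vanishes near $B_x$ for $x\in\sI\cup\sJ$, \eqref{eq.mv} turns the ball averages in $\bQ(q_z)$ into point values.

Compute modulo all $z_x^2$, so that no scatterer is visited twice. Using subscripts for the blocks of $\bGam(t)$, we get
\begin{align}
\bQ(q_z)\equiv\big\langle\bGam_{\sI\sJ}-\bGam_{\sI\sS}\bZ(\bI+\bGam_{\sS\sS}\bZ)^{-1}\bGam_{\sS\sJ}\big\rangle .\notag
\end{align}
In the series inside the brackets, the coefficient of a monomial in $z$ depends only on those $t_x$ for which $z_x$ occurs in it. On such series, $\langle\cdot\rangle$ is multiplicative modulo the $z_x^2$, because only products with disjoint sets of variables survive. Put $p_0(z)=\langle\det(\bI+\bGam_{\sS\sS}\bZ)\rangle$. The Schur complement formula gives
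\begin{align}
p_0(z)\det\bQ(q_z)\equiv\left\langle\det\begin{pmatrix}\bGam_{\sI\sJ}&\bGam_{\sI\sS}\bZ\\ \bGam_{\sS\sJ}&\bI+\bGam_{\sS\sS}\bZ\end{pmatrix}\right\rangle .\notag
\end{align}
The coefficient of $\prod_{x\in\sS}z_x$ is $\pm\langle\det\bGam(t)[\sR,\sC]\rangle$. Also, $|p_0|\le\sum_j(8N\Lambda^{O(1)-a})^j\le2$ for large $a$. Cauchy's estimate for this coefficient, together with \eqref{eq.pt}, shows that some $q_z$ has the required property.
\end{proof}

\subsection{Proof of Proposition \ref{prop.F}}

If no region is chosen, then $F=\sE=0$. Otherwise, let $l^*=\max_il_i$.

\emph{Upper bound.} Take a near-minimizer for $\sE^+$, truncate it to $[0,l^*+\delta L]$ and mollify it at radius $\delta$. Neither operation increases the energy. The result $w$ is regular, vanishes on $T$, and is at least $l_i+\delta L$ on $\Omega_i$. Hence $s_n(\bH)\le e^{-\delta L}s_n(\bG_w)$. Use the inequality $\log(1+ux)\le(\log x)_++u\min(x,1)$ with $x=\mu^{-2}s_n^2(\bG_w)$ and $u=\mu^2e^{-2\delta L}$. By \eqref{eq.tail},
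\begin{align}
F(q)\le D(\bG_w/\mu)+O(\mu^6e^{-2\delta L}).\notag
\end{align}
Lemmas \ref{lem.stab} and \ref{lem.gauge} now give $F(q)\le\sE+O(\delta L\Lambda^2)$.

\emph{One good medium.} For $x\in\LL$, put $w_x^-=l_i$ if $B_x\subset\Omega_i$ for some $i$, and $w_x^-=0$ otherwise. Put $w_x^+=0$ if $B_x\subset T$, and $w_x^+=l^*$ otherwise. Then $w^-\le w^+$. With $a$ from Lemma \ref{lem.scat}, let
\begin{align}
\rho=\min\big(\Lambda^{-a},|\beta|^2/(1+2A)\big),\quad\tau=\rho N^{-3/2}.\notag
\end{align}
Apply Lemma \ref{lem.minor} to $\rho\bGam$, obtaining a minimizer $w^\circ$ and sets $\sR,\sC$. Let $q^*$ be the medium given by Lemma \ref{lem.scat} for these sets.

In this medium, consider
\begin{align}
\bH'=\exp\Big(\sum_il_i1_{\Omega_i}\Big)\,\bG\,\exp(-l^*1_{\XX\setminus T}).\notag
\end{align}
It differs from $\bH$ by two blocks of $\bG$ whose weights are at most 1. So $\|\bH'-\bH\|\le2A$, and hence $D(\bH'/(1+2A))\le F(q^*)$. The matrix with entries $e^{w_x^-}\langle e_x,\bG e_y\rangle e^{-w_y^+}$, $x\in\sI$, $y\in\sJ$, is obtained from $\bH'$ by multiplying on both sides by contractions. Lemma \ref{lem.scat} therefore gives
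\begin{align}
|\det(\rho\bGam)[\sR,\sC]|\prod_{x\in\sI}e^{w_x^-}\prod_{y\in\sJ}e^{-w_y^+}\le2e^{F(q^*)/2}+1,\notag
\end{align}
where we used $Nl^*\le\Lambda^8$ for the last term. By Lemma \ref{lem.minor},
\begin{align}
\label{eq.rough}
\log\det(\bI+\tau^2\bGam_{w^\circ}^+\bGam_{w^\circ})\le F(q^*)+5 .
\end{align}

The weight $w^\circ$ may be irregular, but it can be smoothed at no cost. By the Cauchy--Binet formula, the left-hand side of \eqref{eq.rough} is the logarithm of a sum of exponentials of linear forms in $w^\circ$, with non-negative coefficients. So it is convex in $w^\circ$. It is also invariant under lattice translations, because $\bGam$ is.

Extend $w^\circ$ as a constant on the cube of side $h$ centered at each lattice point, and mollify at radius $\delta$. The result $w$ is regular and feasible for $\sE^-$. On $\LL$, it is a convex combination of translates of $w^\circ$. Thus \eqref{eq.rough} also holds for $w$. By Lemmas \ref{lem.samp}, \ref{lem.gauge} and \ref{lem.stab},
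\begin{align}
\label{eq.good}
F(q^*)+5\ge D(\tau\bGam_w)&\ge D(\tau\bG_w^0/c_2)\notag\\
&\ge\sE-O(\delta L\Lambda^2).
\end{align}

\emph{Typical media.} The operator $\bH$ is holomorphic in $q$, and $e^{F}$ is the sum of the squared moduli of all its minors. So $F$ is plurisubharmonic, and clearly $F\ge0$.

Let $q_\nu$ be the level-$\nu$ part of \eqref{eq.q}. The rest of $q$ is independent of $q_\nu$, and its law is invariant under multiplication by a phase. The sub-mean value inequality gives $\EE F(q)\ge\EE F(q_\nu)$.

The medium $q_\nu$ is uniform on a polydisc of radius $k\epsilon_\nu$ in $N_\nu$ complex variables. This polydisc contains the one centered at $q^*$ with radius smaller by the factor $1-N_\nu^{-2}$. Using $F\ge0$ and the sub-mean value inequality again, we get
\begin{align}
\EE F(q)\ge(1-N_\nu^{-2})^{2N_\nu}F(q^*)\ge(1-\delta)F(q^*).\notag
\end{align}
By \eqref{eq.good}, $\EE F\ge\sE-O(\delta L\Lambda^2)$. Since the upper bound holds for every realization, $\EE|F-\sE|=O(\delta L\Lambda^2)$.

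\emph{Open space.} Let $\XX=\RR^3$ and $\kappa\ge L/A$, and let all regions lie in $|x|\le r_0$. Choose a large constant even integer $\ell$, and periodize $q$ from the cube $[-\ell/2,\ell/2]^3$. This gives the model in the periodic box, with Green operator $\tilde\bG$.

The two energies coincide. Indeed, in either space a feasible $w$ can be replaced by
\begin{align}
\min\big((w)_+,\ (l^*-\kappa(|x|-r_0)_+)_+\big).\notag
\end{align}
This function is feasible and is supported in $|x|<\ell/2$. Its energy is not larger, since $\Phi=0$ on $[0,\kappa]$.

To compare the channels, let $f\in L^2(T)$ and $u=e^\varphi\tilde\bG f$, where $\varphi=\frac\kappa8\min((|x|-r_0)_+,\ell/3-r_0)$. Multiply the equation for $\tilde\bG f$ by $e^{\varphi}\bar u$ and integrate. Since $|q|\le k\kappa$, the real and imaginary parts give
\begin{align}
\|\nabla u\|^2&\le2k^2\|u\|^2+\|f\|\|u\|,\notag\\
k\kappa\|u\|&\le\|f\|+\tfrac\kappa4\|\nabla u\|.\notag
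\end{align}
Hence $\|\nabla u\|\le2k\|u\|+\|f\|$ and $\|u\|\lesssim\|f\|$.

Let $\chi$ be a smooth cutoff, equal to 1 on $|x|\le\ell/3$ and supported in $|x|<\ell/2$. Then
\begin{align}
\bG f-\chi\tilde\bG f=-\bG[\Delta,\chi]\tilde\bG f,\notag
\end{align}
and $\|[\Delta,\chi]\tilde\bG1_T\|\le\Lambda^{O(1)}e^{-\kappa(\ell/3-r_0)/8}$. Also, $\|1_{\Omega_i}\bG\|_2\le\Lambda^{O(1)}$, because $\bG$ maps $L^2$ to $H^2$ with norm $O(\Lambda^2)$. For a large enough constant $\ell$, the two versions of $\bH$ thus differ by at most $e^{-L}$ in the HS norm.

The gradient of $F$ with respect to $\bH$ has HS norm at most $2\sqrt F$, so $\sqrt F$ is 1-Lipschitz. Hence the two versions of $F$ differ by $O(1)$, which completes the proof.

\subsection{Proof of Theorems \ref{thm.C} and \ref{thm.BC}}

Theorem \ref{thm.C} is the case $J=1$ of Theorem \ref{thm.BC}. Put
\begin{align}
\bB=\frac{\bI}{P_T}+\sum_j\frac{\bW_{2j}}{P_{Ij}},\quad\tilde\bH_i=1_{V_i}\bG1_T\bB^{-1/2},\notag
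\end{align}
and, for a set $\sS$ of receivers,
\begin{align}
d_\sS(t)=\log\det\Big(\bI+t\sum_{i\in\sS}\tilde\bH_i^+\tilde\bH_i\Big).\notag
\end{align}
Since $P_T\bB=\bI+\sum_je^{2L_j}\bW_{2j}$, the quantity $d_\sS(t)$ is a difference of two determinants of the form \eqref{eq.F}. Both contain the zones $U_j$ at levels $L_j$. The first also contains $V_i$, $i\in\sS$, at level $L+\frac12\log t$. By Proposition \ref{prop.F} and Lemma \ref{lem.stab}, for $t=\Lambda^{-4}$ and for $t=K+1$,
\begin{align}
\label{eq.d}
\EE\,\Big|d_\sS(t)-E\Big(\bigcup_{i\in\sS}V_i\Big)+E(\emptyset)\Big|=O(\delta L\Lambda^2).
\end{align}
Moreover, $d_\sS(1)=O(\Lambda^3)$ for every realization.

\emph{Converse.} A feasible $\bR$ satisfies $\tr(\bB\bR)\le K+1$, and hence $\bB^{1/2}\bR\bB^{1/2}\le(K+1)\bI$. Letting the receivers in $\sS$ cooperate gives $\sum_{i\in\sS}r_i\le d_\sS(K+1)$.

\emph{Achievability.} The single condition $\tr(\bB\bR)\le1$ implies the TPC and all IPCs. It is a unit total power constraint for the channels $\tilde\bH_i$. Let $\boldsymbol{\Pi}_i$ project onto the left singular vectors of $\tilde\bH_i$ whose singular values are at least 1. The channels $\boldsymbol{\Pi}_i\tilde\bH_i$ have finite rank.

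By the duality theorem of \cite{VJG}, the broadcast channel achieves all rates of the dual multiple-access channel for any covariances of total trace at most 1. Choose the covariances $\Lambda^{-4}\boldsymbol{\Pi}_i$. They are allowed because
\begin{align}
\label{eq.cnt}
\sum_{i,n}\min(s_n^2(\tilde\bH_i),1)\le2\sum_id_{\{i\}}(1)\le\Lambda^4 .
\end{align}
So all non-negative rates with
\begin{align}
\sum_{i\in\sS}r_i\le\log\det\Big(\bI+\Lambda^{-4}\sum_{i\in\sS}\tilde\bH_i^+\boldsymbol{\Pi}_i\tilde\bH_i\Big)\quad\forall\sS\notag
\end{align}
are achievable. By \eqref{eq.cnt}, deleting the projections adds a positive operator of trace at most 1 inside the determinant. Hence the right-hand side is at least $d_\sS(\Lambda^{-4})-1$.

The inner bound, the outer bound and \eqref{eq.poly} are all defined by non-negative monotone set functions. Suppose that two such functions differ by at most $u$. Then $r_i\mapsto(r_i-u)_+$ maps either of their regions into the other. The claim now follows from \eqref{eq.d}.

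\subsection{Proof of Corollaries \ref{cor.area} and \ref{cor.top}}

Here $L_j=L+O(1)$, so by Lemma \ref{lem.stab} all levels can be replaced by $L$. After rescaling $w$, the two energies are infima of $\int\Phi(L|\nabla w|)$ over the functions that define $\cp_p(\Omega)$, with $\Omega=U\cup V$ and $\Omega=U$. From \eqref{eq.Phi} and \eqref{eq.dPhi},
\begin{align}
k^2(t-2\kappa)+\tfrac13(t-\kappa)_+^3\le2\pi\Phi(t)\le k^2t+\tfrac13t^3 .\notag
\end{align}
Apply the lower bound to all $w$ and the upper bound to a fixed near-minimizer for $\cp_p(\Omega)$. In the regime of Corollary \ref{cor.area}, the energy is then $\frac{k^2L}{2\pi}(\cp_1(\Omega)+o(1))$. For fixed $k,\kappa$, it is $\frac{L^3}{6\pi}(\cp_3(\Omega)+o(1))$. Theorem \ref{thm.C} gives both limits.

To prove positivity in Corollary \ref{cor.top}, we use standard facts from \cite{HKM}. The minimizer $w$ for $\cp_3(U)$ in the Sobolev space $W^{1,3}$, with $w=0$ on $T$ and $w=1$ on $U$, is unique. It is continuous, takes values in $[0,1]$, and is 3-harmonic outside $T\cup U$. Suppose that $\cp_3(U\cup V)=\cp_3(U)$. Then uniqueness forces $w=1$ on $V$. By the strong maximum principle, $w=1$ on every component of $\XX\setminus(T\cup U)$ that meets $V$. If some path from $V$ to $T$ avoids $U$, one of these components touches $T$, which contradicts continuity.

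If no such path exists, there is a smooth $\chi$ equal to 1 on $V$ and to 0 on $T$, with $\nabla\chi$ supported in $U$. Every field $u$ generated from $T$ then satisfies $\chi u=\bG[\Delta,\chi]1_Uu$. For fixed $k,\kappa$, the operator $\bG[\Delta,\chi]$ is bounded on $L^2$, uniformly over admissible media. Hence $\bW_1\le c'\sum_j\bW_{2j}$ with $c'$ independent of $P_T$, and
\begin{align}
C\le\sup_{\bR}\tr(\bW_1\bR)\le c'\sum_jP_{Ij},\notag
\end{align}
where the supremum is over feasible $\bR$.

\end{document}
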